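\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\begin{document}

\title[Swarm-based gradient descent at dimension-free cost]{Swarm-Based Gradient Descent on Steeply Rippled\\ Non-Convex Landscapes: Near-Optimal Average Loss\\ at Dimension-Free Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a global error bound for the deterministic Swarm-Based Gradient Descent (SBGD) method of Lu, Tadmor and Zenginoglu. The loss is a non-convex envelope on $\R^d$ plus a cosine ripple. The envelope is uniformly smooth, has few near-critical points and satisfies a defective log-Sobolev inequality. These conditions hold for all smooth, bounded, finite-range lattice interactions with a generically centered quadratic confinement. Given $\delta>0$, assume that the ripple is sufficiently steep and fine, the initial step size is suitably chosen, and the shrinkage factor is close to one, all independently of $d$. Then $N$ agents, started at random in a cube which need not contain the minimizer, come within $\delta d$ of the global minimum in a number of iterations independent of $d$. The probability of failure is at most $C/N+Ce^{-cd}$. No noise is added and no agent moves uphill: the backtracking of light agents acts as a thermostat. We also give a double-well example in which, for any prescribed number of iterations and a fine enough ripple, non-communicating agents with the same parameters need exponentially many starts.
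\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent
A descent method for minimizing $F:\R^d\to\R$ never increases the loss, and it is therefore expected to end in a local basin near its starting point. In high dimension, restarts offer little help. If each coordinate has to choose between two wells, there are $2^d$ basins to choose from.

\medskip\noindent
The Swarm-Based Gradient Descent (SBGD) method of Lu, Tadmor and Zenginoglu \cite{LTZ} addresses this difficulty through the step size alone. Agents transfer mass to the lowest member of the swarm, and those which become light are allowed longer steps. In the simulations of \cite{LTZ}, the swarm finds remote minimizers which independent agents miss. The convergence analysis there is local, however, and the number of agents needed grows rapidly with $d$; see \cite[\S8.1]{LTZ} and \cite[Table 1.1]{TZ}. For high-dimensional problems, \cite[\S8.2]{LTZ} proposes to measure success by the loss attained.

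\medskip\noindent
In this work we show that, by this measure, SBGD is a global optimizer with dimension-free cost on a class of two-scale landscapes of Rastrigin type,
\begin{equation}\label{eq:F}
F(\bx)=g(\bx)+\frac{\sqrt2\,\sigma}{\omega}\sum_{k=1}^d(1-\cos\omega x_k),\qquad \min g=0 .
\end{equation}
Both scales are non-convex. The \emph{envelope} $g$ may have exponentially many wells, and the whole swarm may start in a wrong one. Theorem \ref{thm:main} states that after $T$ iterations with $N$ agents,
\[
\PP\Big(\min_iF(\bx_i^T)>\delta d\Big)\leq \frac CN+Ce^{-cd},\qquad T,\,C,\,c\ \text{ independent of } d\text{ and }\omega.
\]
The envelope must satisfy the hypotheses (H1)--(H3) below. The slope $\sigma$ and the frequency $\omega$ must exceed thresholds which depend on $\delta$ but not on $d$. The iteration is that of \cite{LTZ}, with its tolerance thresholds switched off, an initial step of order $\sigma^{-2}$ and a shrinkage factor close to one.

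\medskip\noindent
Let us compare with earlier global results. Consensus-based optimization \cite{FKR} and Langevin dynamics \cite{RRT} rely on injected noise. So does swarm-based simulated annealing \cite{DGLT}, which replaces backtracking by a mass-dependent Brownian motion and converges globally in a large-swarm limit, with constants that depend on $d$. The random descent variant of SBGD \cite{TZ} comes with a local theory.

The idea that a fine ripple turns large gradient steps into noise is due to Kong and Tao \cite{KT}, whose work is closest to ours. For a fixed step size and dimension, they show that weak limits of non-degenerate invariant laws of the gradient map are invariant for a noisy map. The equilibrium of that map is nearly Gibbsian when $g$ is strongly convex. Convergence of the deterministic iterates to equilibrium is left open there. Here the envelope is non-convex, the estimates are uniform in $d$, and the steps are selected by a line search which forbids any increase of $F$. The main task is to show that this line search does not freeze the agents.

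\medskip\noindent
Section \ref{sec:alg} describes the method and the landscapes. Section \ref{sec:protocols} identifies what mass transition and backtracking do in high dimension, and Section \ref{sec:outlook} discusses the scope of the results. The main theorem is proved in Section \ref{sec:conv}. In Section \ref{sec:lattice} we verify its hypotheses for lattice energies, and in Section \ref{sec:GDBT} we prove the lower bound for non-communicating agents.

\section{The SBGD algorithm on two-scale landscapes}\label{sec:alg}

We recall the three ingredients of the method \cite[\S\S2--3]{LTZ}.

\begin{itemize}
\item {\bf Agents}. Agent $i$ has position $\bx_i^n\in\R^d$ and mass $m_i^n$, with $m_i^0=1/N$.

\smallskip
\item {\bf Communication}. Let $F^n_{\min}$ and $F^n_{\max}$ be the extreme heights of the active agents. One agent at height $F^n_{\min}$ is designated the \emph{minimizer}. Every other agent transfers to it the mass $(\eta_i^n)^pm_i^n$, where
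\[
\eta_i^n=\frac{F(\bx_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}+\epsilon_0},\qquad p>0,\quad 0<\epsilon_0\leq1 .
\]
One highest agent, other than the minimizer, may then be removed, and its remaining mass goes to the minimizer. This defines $m_i^{n+1}$ and the relative masses $\widetilde m_i^{n+1}=m_i^{n+1}/\max_jm_j^{n+1}$.

\smallskip
\item {\bf Protocol for time step}. An agent at $\bx=\bx_i^n$ moves to $\bx-h\nabla F(\bx)$, where $h$ is the first of the trial steps $h_0,\gamma h_0,\gamma^2h_0,\ldots$ such that
\begin{equation}\label{eq:armijo}
F\big(\bx-h\nabla F(\bx)\big)\leq F(\bx)-\lambda'h|\nabla F(\bx)|^2,\qquad \lambda'=\lambda\,(\widetilde m_i^{n+1})^q .
\end{equation}
Here $\gamma,\lambda\in(0,1)$ and $q>0$.
\end{itemize}

\noindent
As in the analysis of \cite[\S5]{LTZ}, the tolerances for merging agents, discarding small masses and stopping are not used. The non-communicating method, GD(BT), consists of independent agents with $\lambda'\equiv\lambda$.

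\subsection{The landscapes}\label{sec:land}
The loss \eqref{eq:F} satisfies
\begin{equation}\label{eq:ripple}
0\leq F-g\leq \frac{3\sigma d}{\omega},\qquad \nabla F=\nabla g+\sigma\xi,\qquad \xi_k(\bx):=\sqrt2\sin\omega x_k .
\end{equation}
We write $H(\mu)=-\int\mu\log\mu$ for entropy, $\KL(\mu|\pi)$ for relative entropy, and $I(\mu|\pi)=\int|\nabla\log(\mu/\pi)|^2d\mu$ for relative Fisher information. Random vectors stand for their laws. The Gibbs measures of the envelope are $\pi_\theta=e^{-g/\theta}/Z_\theta$.

Fix $L\geq2$ and an accuracy $\delta\in(0,1)$. Choose any $\theta_0\in(0,\frac12]$ so small that
\begin{equation}\label{eq:theta0}
\frac\delta4\Big(\frac1\theta-1\Big)+\frac12\log\frac{\theta}{L^3}>3\qquad\text{for all }0<\theta\leq\theta_0,
\end{equation}
and set
\[
B:=\frac{L+1}{\theta_0}+2\log L+1,\qquad v:=e^{-B-L-4}.
\]
Fix also $\alpha\in(0,1]$ and a non-decreasing function $\rho:(0,1]\to(0,1]$. We call $(L,\delta,\theta_0,\alpha,\rho)$ the \emph{data}. The envelope $g\in C^3(\R^d)$, with $\min g=0$, is subject to three hypotheses.

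\begin{itemize}
\item[(H1)] \emph{Smoothness and confinement.} We have $\int e^{-g}\leq L^d$ and, for every $k$,
\[
\sum_j\|\partial_j\partial_kg\|_\infty+\sum_{j,l}\|\partial_j\partial_l\partial_kg\|_\infty\leq L .
\]
\item[(H2)] \emph{Defective log-Sobolev inequality.} For $0<\theta\leq1$ and all smooth positive probability densities $\mu$ with finite second moment,
\[
\KL(\mu|\pi_\theta)\leq\frac{\theta}{2\rho(\theta)}\,I(\mu|\pi_\theta)+d .
\]
\item[(H3)] \emph{Few near-critical points.} $\displaystyle\int \exp\big(-g-|\nabla g|^2/\alpha\big)\leq v^d$.
\end{itemize}

\noindent
The additive term $d$ makes (H2) much weaker than a dimension-free log-Sobolev inequality; see Section \ref{sec:lattice}. Our assumption on the initial swarm is the following.

\begin{itemize}
\item[(H4)] The positions $\bx_i^0$ are independent and uniform in an axis-parallel cube $Q_0$. Its side length lies in $[1/L,L]$, and $g\leq Ld$ on $Q_0$.
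\end{itemize}

\noindent
This is the only randomness in the method. To a step size $h$ we attach the \emph{temperature} $\theta=h\sigma^2/2$, and we set
\begin{equation}\label{eq:steps}
h_0:=\frac{2\theta_0}{\sigma^2},\qquad \theta_*:=\min\Big\{\theta_0,\frac{\alpha}{128L}\Big\},\qquad h_*:=\frac{2\theta_*}{\sigma^2},\qquad \rho_*:=\rho(\theta_*),\qquad T:=\Big\lceil\frac{\log B}{\rho_*h_*}\Big\rceil .
\end{equation}

Sections \ref{sec:protocols} and \ref{sec:conv} assume (H1)--(H4), \eqref{eq:steps} and $\sigma\geq3L$. Constants $C,c>0$ depend only on the data, unless further dependence is indicated. \emph{No constant depends on $d$.}

We record some elementary facts. By (H1), $\nabla g$ is $L$-Lipschitz, and hence
\begin{equation}\label{eq:facts}
|\nabla g|^2\leq2Lg,\qquad g(\bx+\by)\leq2g(\bx)+L|\by|^2,\qquad (\theta/L)^{d/2}\leq Z_\theta\leq L^d\quad(\theta\leq1).
\end{equation}
In particular,
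\begin{equation}\label{eq:grad}
|\nabla F|\leq2\sigma\sqrt d\quad\text{and}\quad h_0|\nabla F|\leq2\sqrt d\qquad\text{on }\{g\leq(L+1)d\}.
\end{equation}
We shall also use the free energy identity and Gibbs' inequality,
\begin{equation}\label{eq:gibbs}
\KL(Y|\pi_\theta)=\frac{\EE g(Y)}{\theta}+\log Z_\theta-H(Y),\qquad H(Y)\leq\EE V(Y)+\log\int e^{-V}.
\end{equation}

\subsection{Why a descent method can cross barriers}
The following picture guides the proof but is not used in it. Suppose that the phases $\omega x_k$ are equidistributed. A step of size $h$ is then a Langevin step at temperature $\theta$, and it changes the loss by about $-h(|\nabla g|^2-\theta\Delta g)$. A heavy agent rejects this step, because \eqref{eq:armijo} demands a decrease of about $\lambda h\sigma^2d$. A light agent accepts it as soon as there is any decrease. For $\gamma$ close to one, it therefore selects
\[
\theta\approx\min\Big\{\theta_0,\ \frac{|\nabla g|^2}{(\Delta g)_+}\Big\}.
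\]
The quotient is the configurational temperature of statistical mechanics \cite{Rugh}. Thus a light agent either runs at temperature $\theta_0$, or runs at the lower temperature which conserves its loss. Some coordinates climb over barriers while the descent of the others pays for them.

\section{The two protocols in high dimension}\label{sec:protocols}

\subsection{Communication and mass transition}
We first show that one round of communication makes almost all agents light.

\begin{lemma}\label{lem:light}
Let $N\geq2$, and let $\sigma/\omega$ be small enough in terms of the data. With probability at least $1-C/N$, the following holds for all $n$. Every active agent which was not the minimizer at any of the times $0,\ldots,n$ satisfies
\[
\widetilde m_i^{n+1}\leq C_p\,(n+1)\,\frac{(\log N)^{p/2}}{N}.
\]
\end{lemma}

\begin{proof}
We need to know that the initial heights are spread out. Let $X$ be uniform in $Q_0$, so that $H(X)\geq-d\log L$. Gibbs' inequality with $V=g+|\nabla g|^2/\alpha$, together with (H3) and (H4), gives $\EE|\nabla g(X)|^2\geq\alpha d$.

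Let $\chi_k(x_k)\in[0,1]$ be translates of one smooth cutoff, compactly supported in the sides of $Q_0$ and equal to one outside a fraction $\beta$ of each side. An $L$-Lipschitz function $u$ on such a side satisfies $\sup u^2\leq2\operatorname{avg}u^2+2L^4$. Hence, for $\beta$ small in terms of the data,
\[
\EE\sum_k\chi_k(\partial_kg)^2\geq(1-2\beta)\alpha d-2\beta L^4d\geq\frac{\alpha d}2 .
\]
Set $W=\sum_k\partial_k(\chi_k\partial_kg)$. Integration by parts gives $\EE W=0$ and $\EE[gW]\leq-\alpha d/2$. By (H1) we have $|\partial_jW|\leq C(1+|\partial_jg|)$, so Poincar\'e's inequality on the cube gives $\Var W\leq Cd$. By Cauchy--Schwarz, $\Var g(X)\geq cd$.

The ripple $(F-g)(X)$ is a sum of $d$ independent variables with values in $[0,3\sigma/\omega]$. For small $\sigma/\omega$, the normalized height $S=(F(X)-\EE F(X))/\sqrt d$ therefore has $\EE S^2\geq c$. Moreover, $g$ is $C\sqrt d$-Lipschitz on $Q_0$, and $X$ is an $L$-Lipschitz image of a standard Gaussian vector. Gaussian concentration and Hoeffding's inequality give $\PP(|S|>t)\leq4e^{-ct^2}$. By H\"older's inequality $\EE S_+=\EE S_-\geq c$. The Paley--Zygmund inequality then yields $c_1>0$ such that $\PP(S\geq c_1)\geq c_1$ and $\PP(S\leq0)\geq c_1$.

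Consequently, with probability at least $1-C/N$, all agents have $|S_i|\leq C\sqrt{\log N}$, at least one has $S_i\leq0$, and at least $c_1N/2$ have $S_i\geq c_1$. The latter have $\eta_i^0\geq c/\sqrt{\log N}$, so the first minimizer receives mass at least $c_p(\log N)^{-p/2}$. Mass only moves to minimizers. The minimizers of times $0,\ldots,n$ thus hold at least this much mass between them at time $n+1$, while every other agent holds at most $1/N$.
\end{proof}

\subsection{Backtracking --- a protocol for temperature}
The next lemma contains all that we use about the line search. Its conclusions do not involve the other agents.

\begin{lemma}\label{lem:BT}
Given $\sigma$ and $\eps\in(0,1)$, there exist $\lambda_0>0$, $\gamma_0<1$ and $\omega_0$ with the following property. Let $\lambda'\in[0,\lambda_0]$, $\gamma\in[\gamma_0,1)$, $\omega\geq\omega_0$ and $g(\bx)\leq(L+1)d$. Let $\tau$ be the step selected by \eqref{eq:armijo}, and let $\bx'=\bx-\tau\nabla F(\bx)$. Then
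\begin{subequations}
\begin{align}
g(\bx')-g(\bx)&\leq\eps d, \label{eq:BTa}\\
g(\bx')-g(\bx)&\geq-\eps d&&\text{if }\tau\neq h_0,\label{eq:BTb}\\
\langle\nabla g(\bx),\nabla F(\bx)\rangle&\leq\alpha d/8&&\text{if }\tau<h_*.\label{eq:BTc}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Set $\eps'=\min\{\eps/4,\alpha h_*/32\}$, $\lambda_0=\eps'/4$ and $\omega_0=3\sigma/\eps'$. By \eqref{eq:ripple} and \eqref{eq:grad}, both $F-g$ and $\lambda'h|\nabla F(\bx)|^2$, for $h\leq h_0$, lie in $[0,\eps'd]$. This gives \eqref{eq:BTa}. It also shows that every \emph{rejected} trial step $h$ satisfies
\begin{equation}\label{eq:reject}
g\big(\bx-h\nabla F(\bx)\big)>g(\bx)-2\eps'd .
\end{equation}

If $\tau\neq h_0$, then $\tau/\gamma$ was rejected. The two trial points are within $2(1-\gamma)\sqrt d$ of each other, and $|\nabla g|\leq C\sqrt d$ between them. Choosing $\gamma_0\geq\frac12$ with $2C(1-\gamma_0)\leq\eps/2$ gives \eqref{eq:BTb}.

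If $\tau<h_*$, then some $h\in[h_*,2h_*]$ was rejected. By \eqref{eq:reject} and Taylor's formula,
\[
\langle\nabla g,\nabla F\rangle\leq\frac{2\eps'd}{h}+\frac{Lh}2|\nabla F|^2\leq\frac{\alpha d}{16}+8L\theta_*d\leq\frac{\alpha d}8 .\qedhere
\]
\end{proof}

\section{A general outlook}\label{sec:outlook}

We make three comments on the scope of the results.

\smallskip\noindent
$\cdot$ {\bf Smooth losses}. The ripple may be supplied by the user. Since $g\leq F$, the theorem also gives a deterministic descent method for approximately minimizing a smooth function $g$ which satisfies (H1)--(H3): add the ripple and run SBGD. If the loss is normalized as $F/d$, like the Rastrigin function in \cite{LTZ}, then $h_0$ must be multiplied by $d$ and $\epsilon_0$ divided by $d$.

\smallskip\noindent
$\cdot$ {\bf The role of communication}. Communication enters the proof only through Lemma \ref{lem:light}. It turns an arbitrary descent parameter $\lambda$ into a negligible one for all but a few agents. Independent agents whose $\lambda$ is set by hand below the threshold $\lambda_0$ of Lemma \ref{lem:BT} would succeed as well. The comparison in Section \ref{sec:GDBT} is the one made in \cite{LTZ}, where both methods use the same parameters.

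\smallskip\noindent
$\cdot$ {\bf What is not proved}. We bound the loss per coordinate, and we do not claim that the exact minimizer is found. The thresholds for $\sigma$, $\omega$, $N$ and $1/(1-\gamma)$ are very large, and so is the dimension at which the bound becomes informative. In particular, the standard Rastrigin function with $\gamma=0.9$ is not covered.

\section{Convergence and error analysis}\label{sec:conv}

The steps of an agent depend on its own past and on the whole swarm. We remove this dependence by fixing a \emph{word} $\boldsymbol\tau=(\tau_0,\ldots,\tau_{n-1})\in[h_*,h_0]^n$, with $0\leq n\leq T$, and studying
\begin{equation}\label{eq:word}
X_{m+1}=X_m-\tau_m\nabla F(X_m),\qquad X_0\ \text{uniform in }Q_0 .
\end{equation}
We then condition on the event that this word is compatible with Lemma \ref{lem:BT} and leads to failure. Unless this event is exponentially rare, the conditioning does not destroy the equidistribution of the phases, and an entropy estimate gives a contradiction.

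\subsection{Equidistribution of phases}
Call a bounded random vector $X$ \emph{$\eps$-fresh} if, on an extension of the probability space, there are independent random vectors $\bar X$ and $\zeta$ with the following properties. The vector $\bar X$ takes finitely many values. The coordinates of $\zeta$ are independent copies of $\sqrt2\sin\phi$, where $\phi$ is a uniform angle. Finally,
\[
|X-\bar X|\leq\eps\sqrt d\quad\text{a.s.},\qquad \EE|\xi(X)-\zeta|^2\leq\eps^2d .
\]

\begin{lemma}\label{lem:fresh}
Given $\sigma$ and $\eps\in(0,1)$, there exist $c_0\in(0,1]$ and $\omega_0$ such that the following holds for $\omega\geq\omega_0$. For every word of length $n\leq T$ and every event $A\subset Q_0$ with $\PP(A)\geq e^{-c_0d}$, the vector $X_n$ is $\eps$-fresh under $\PP(\,\cdot\,|A)$.
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ refers to the $\ell^\infty$ norm of vectors and the corresponding operator norm of matrices. Constants may depend on $\sigma$.

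\smallskip\noindent
\emph{Step 1. Linearization.} Divide $Q_0$ into congruent cubes of side $s$, where $\frac12\leq s\,\omega^{n+2/3}\leq1$. Let $Q$ be the cube containing $X_0$, and let $\bar X_m$ be the orbit \eqref{eq:word} of its lower corner. Then $X_0=\bar X_0+sU$, with $U$ uniform in $[0,1]^d$ and independent of $Q$. The Jacobian matrix of the $m$-th step is
\[
\mathrm{Id}-\tau_m\nabla^2g(X_m)-\sqrt2\,\tau_m\sigma\omega\operatorname{diag}(\cos\omega X_{m,k}),
\]
which is $O(\omega)$ by (H1). Hence $X_m-\bar X_m=O(\omega^{m-n-2/3})$ throughout $Q$. For $m<n$, the Jacobian matrix therefore equals
\[
\omega\big[-\sqrt2\,\tau_m\sigma\operatorname{diag}(\cos\omega\bar X_{m,k})+O(\omega^{-2/3})\big].
\]
We multiply these matrices and integrate along the segment from $\bar X_0$ to $X_0$. This gives
\begin{equation}\label{eq:linear}
\omega X_{n,k}=\omega\bar X_{n,k}+b_kU_k+O(\omega^{-1/3}),\qquad b_k=s\,\omega^{n+1}\prod_{m<n}\big(-\sqrt2\,\tau_m\sigma\cos\omega\bar X_{m,k}\big).
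\end{equation}

\smallskip\noindent
\emph{Step 2. Coupling under $\PP$.} Call $k$ \emph{bad} if $|\cos\omega\bar X_{m,k}|<\omega^{-1/(6T)}$ for some $m<n$. If $k$ is not bad, then $|b_k|\geq c\,\omega^{1/6}$. Given $Q$, the angles $\omega\bar X_{n,k}+b_kU_k$ modulo $2\pi$ are independent, and each is within $2\pi/|b_k|$ of uniform in total variation. Given $Q$, couple each of them, independently and maximally, with a uniform angle $\phi_{n,k}$. The vector $\phi_n$ is uniform on the torus and independent of $Q$.

Let $M_n$ be the number of $k$ for which $\omega X_{n,k}$ and $\phi_{n,k}$ are more than $\omega^{-1/4}$ apart on the circle. Let $S_n$ be the number of $k$ which are not bad but for which the coupling fails. For large $\omega$, \eqref{eq:linear} gives $M_n\leq S_n+\#\{\text{bad }k\}$.

Carry out the same construction for each $m<n$, with its own partition, on a common extension. Suppose that $k$ is bad on account of time $m$. Then $|\cos\omega X_{m,k}|\leq2\omega^{-1/(6T)}$, so $k$ is counted either in $M_m$ or in
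\[
S_m':=\#\{k:|\cos\phi_{m,k}|\leq3\omega^{-1/(6T)}\}.
\]
Thus $M_n\leq S_n+\sum_{m<n}(M_m+S_m')$, and by induction $M_n\leq2^{T+1}\max_{m\leq n}\{S_m,S_m'\}$.

Each $S_m$ and $S_m'$ is stochastically dominated by a binomial variable with parameters $d$ and $p_\omega$, where $p_\omega\to0$ as $\omega\to\infty$. Such a variable exceeds $td$ with probability at most $2^dp_\omega^{td}$. Set $\beta=\eps^2/100$. For $\omega$ large enough, independently of $d$, we obtain
\[
\PP(M_n>\beta d)\leq(\beta/e)^d .
\]

\smallskip\noindent
\emph{Step 3. Conditioning.} Take $c_0=\beta^2$. The last bound gives $\EE[M_n|A]\leq2\beta d$. The law of $(Q,\phi_n)$ given $A$ has relative entropy at most $c_0d$ with respect to its unconditional law. By the chain rule, the law of $\phi_n$ given $A$ and $Q$ has, on average, relative entropy at most $c_0d$ with respect to the uniform law.

Marton's inequality \cite{Marton} states that any law $\mu$ can be coupled with a product law $\pi$ on $d$ factors so that the expected number of differing coordinates is at most $(d\KL(\mu|\pi)/2)^{1/2}$. We apply it for each value of $Q$. Under $\PP(\,\cdot\,|A)$ we obtain a uniform vector $\phi'$, independent of $Q$, which differs from $\phi_n$ in at most $\beta d$ coordinates on average. Set $\bar X=\bar X_n$ and $\zeta_k=\sqrt2\sin\phi_k'$. Then $X_n-\bar X=O(\omega^{-2/3})$ and, for large $\omega$,
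\[
\EE\big[|\xi(X_n)-\zeta|^2\,\big|\,A\big]\leq24\beta d+2\omega^{-1/2}d\leq\eps^2d .\qedhere
\]
\end{proof}

\subsection{Entropy production}
Freshness says nothing about the density of $X$ at fine scales, so we measure entropy after a small Gaussian blur. The blur is used only in the analysis. Throughout, $G$ is a standard Gaussian vector independent of everything else.

\begin{lemma}\label{lem:step}
Let $\kappa,\eps\in(0,1)$, $\sigma\geq2/\sqrt\kappa$, $\tau\in[h_*,h_0]$ and $\theta=\tau\sigma^2/2$. Let $X$ be $\eps$-fresh, with $g(X)\leq(L+1)d$ a.s. Set
\[
X'=X-\tau\nabla F(X),\qquad Y=X+\sqrt\kappa\,G,\qquad Y'=X'+\sqrt\kappa\,G .
\]
Then, with $\mathcal E:=C\tau\sqrt\kappa+C_\kappa(\tau/\sigma+\eps)$,
\begin{subequations}
\begin{gather}
\KL(Y'|\pi_\theta)-d\leq e^{-\rho_*\tau}\big(\KL(Y|\pi_\theta)-d\big)+\mathcal Ed,\label{eq:stepa}\\
\big|\EE[g(Y')-g(Y)]-\EE[g(X')-g(X)]\big|\leq\mathcal Ed.\label{eq:stepb}
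\end{gather}
\end{subequations}
\end{lemma}

\noindent
The constants $C$ and $C_\kappa$ do not depend on $\sigma$. The error $\mathcal E$ can therefore be made small compared with $\tau$ itself. The central computation in the proof is the interpolation argument of Vempala and Wibisono \cite{VW}.

\begin{proof}
Put $a=\tau\sigma$. Then $a^2=2\theta\tau$, $a\leq1/\sigma\leq\sqrt\kappa/2$, $a^3\leq\tau/\sigma$ and $\tau\leq\kappa$. By freshness, the vector
\[
X'':=\bar X-\tau\nabla g(\bar X)-a\zeta
\]
is within $C\eps\sqrt d$ of $X'$ in $L^2$. With an independent Brownian motion $\mathcal W_t$, set
\[
V_t=\bar X-t\nabla g(\bar X)+\sqrt\kappa\,G+\sqrt{2\theta}\,\mathcal W_t,\qquad0\leq t\leq\tau .
\]
By \eqref{eq:facts}, all these vectors satisfy $\EE g+\EE|\nabla g|^2\leq Cd$.

\smallskip\noindent
\emph{Step 1. Gaussian replacement.} Let $r=a/\sqrt{\kappa+a^2}\leq\frac12$. By Mehler's formula, the $\chi^2$-divergence of $-r\zeta_1+\sqrt{1-r^2}\,G_1$ from the standard Gaussian is
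\[
\sum_{j\geq1}r^{2j}\frac{\big(\EE\,\mathrm{He}_j(\zeta_1)\big)^2}{j!}\leq Cr^6 .
\]
Indeed, the terms $j=1,2$ vanish because $\EE\zeta_1=0$ and $\EE\zeta_1^2=1$, and the Hermite polynomials satisfy $|\mathrm{He}_j|\leq C\sqrt{j!}$ on $[-\sqrt2,\sqrt2]$. Relative to the standard Gaussian, Talagrand's inequality \cite{Tal} bounds the Wasserstein distance by $W_2^2\leq2\KL\leq2\chi^2$. Rescaling and coupling coordinate by coordinate, we get
\begin{equation}\label{eq:W2}
W_2(Y,V_0)\leq\eps\sqrt d,\qquad W_2(Y',V_\tau)\leq C\big(\eps+a^3/\kappa\big)\sqrt d .
\end{equation}

Each of $Y,Y',V_0,V_\tau$ is a convolution with a Gaussian of variance at least $\kappa$. Its Fisher information $I(\mu)=\int|\nabla\log\mu|^2d\mu$ is therefore at most $d/\kappa$. The HWI inequality \cite{OV}, with Lebesgue measure as reference, reads $H(\mu')-H(\mu)\leq W_2(\mu,\mu')\sqrt{I(\mu)}$. Also, the means of $g$ differ by at most $C\sqrt d\,W_2+LW_2^2/2$. Hence \eqref{eq:gibbs} and \eqref{eq:W2} give
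\begin{equation}\label{eq:stable}
|\KL(Y|\pi_\theta)-\KL(V_0|\pi_\theta)|+|\KL(Y'|\pi_\theta)-\KL(V_\tau|\pi_\theta)|\leq C_\kappa(\eps+\tau/\sigma)d .
\end{equation}

\smallskip\noindent
\emph{Step 2. Dissipation.} The density $\mu_t$ of $V_t$ is a finite Gaussian mixture. It solves
\[
\partial_t\mu_t=\operatorname{div}\big(\mu_t\,\EE[\nabla g(\bar X)\,|\,V_t=\cdot\,]\big)+\theta\Delta\mu_t .
\]
Since $\EE|V_t-\bar X|^2\leq C\kappa d$, integration by parts and Young's inequality give
\begin{align*}
\frac{d}{dt}\KL(\mu_t|\pi_\theta)&=-\theta I(\mu_t|\pi_\theta)+\EE\Big\langle\nabla g(V_t)-\nabla g(\bar X),\nabla\log\frac{\mu_t}{\pi_\theta}(V_t)\Big\rangle\\
&\leq-\frac\theta2I(\mu_t|\pi_\theta)+C\kappa d\leq-\rho_*\big(\KL(\mu_t|\pi_\theta)-d\big)+C\kappa d .
\end{align*}
The last inequality is (H2). Integrating and using \eqref{eq:stable} proves \eqref{eq:stepa}.

\smallskip\noindent
\emph{Step 3. Energy.} Let $u(\bx)=\EE g(\bx+\sqrt\kappa\,G)-g(\bx)$. The left side of \eqref{eq:stepb} is $|\EE u(X')-\EE u(X)|$. By (H1),
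\[
|\nabla u|\leq L\sqrt{\kappa d},\qquad|\partial_k^2u|\leq L\sqrt\kappa .
\]
Replacing $X,X'$ by $\bar X,X''$ costs at most $C\eps d$. The drift $-\tau\nabla g(\bar X)$ changes $u$ by at most $C\tau\sqrt\kappa\,d$. Finally, add $-a\zeta$ one coordinate at a time. The first-order Taylor terms have mean zero by independence, so each coordinate changes $\EE u$ by at most $a^2L\sqrt\kappa/2\leq C\tau\sqrt\kappa$.
\end{proof}

\subsection{Light agents do not freeze}
For a word $\boldsymbol\tau$ of length $n\leq T$, let $A_{\boldsymbol\tau}\subset Q_0$ be the event that the orbit \eqref{eq:word} satisfies
\begin{itemize}
\item[(i)] $g(X_m)\leq(L+1)d$ for all $m\leq n$, and $g(X_n)\geq\delta d/2$;
\item[(ii)] for all $m<n$, the increment $g(X_{m+1})-g(X_m)$ is at most $\eps d$, and it is at least $-\eps d$ if $\tau_m\neq h_0$;
\item[(iii)] if $n<T$, then $\langle\nabla g(X_n),\nabla F(X_n)\rangle\leq\alpha d/8$.
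\end{itemize}
These events describe the two ways in which a light agent can fail. It may still be high at time $T$, or its temperature may drop below $\theta_*$ while it is high.

\begin{proposition}\label{prop:key}
There exists $\sigma_0\geq3L$, depending only on the data, with the following property. For each $\sigma\geq\sigma_0$ there are $\eps,c_0>0$ and $\omega_0$ such that $\PP(A_{\boldsymbol\tau})<e^{-c_0d}$ for all $\omega\geq\omega_0$ and all words of length at most $T$.
\end{proposition}

\begin{proof}
We choose first $\kappa\leq\min\{\delta/(2L),\alpha/(4L^2)\}$, then $\sigma_0\geq2/\sqrt\kappa$, and then $\eps=\eps(\sigma)$, so that the error in Lemma \ref{lem:step} satisfies
\begin{equation}\label{eq:choice}
\mathcal E+\frac{\mathcal E+\eps}{\theta_*}\leq\frac{\rho_*\tau}2\leq1-e^{-\rho_*\tau}\qquad\text{for all }\tau\in[h_*,h_0].
\end{equation}
We also require $\sigma\eps$ to be small in terms of the data. Take $c_0$ and $\omega_0$ from Lemma \ref{lem:fresh}.

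Suppose that $\PP(A_{\boldsymbol\tau})\geq e^{-c_0d}$, and work from now on under $\PP(\,\cdot\,|A_{\boldsymbol\tau})$. Then $X_0,\ldots,X_n$ are all $\eps$-fresh. The temperature may vary arbitrarily from step to step, so we measure the distance to the whole family of Gibbs measures:
\[
D_m:=\min_{\theta_*\leq\theta\leq\theta_0}\KL(Y_m|\pi_\theta),\qquad Y_m=X_m+\sqrt\kappa\,G .
\]
Note that $|\EE g(Y_m)-\EE g(X_m)|\leq L\kappa d/2\leq\delta d/4$. Also, $H(Y_0)\geq H(X_0)=\log\operatorname{vol}(A_{\boldsymbol\tau})\geq-d\log L-d$. Taking $\theta=\theta_0$ in \eqref{eq:gibbs}, we find $D_0\leq Bd$.

Let $\hat\theta$ attain the minimum in $D_m$, and let $\theta=\tau_m\sigma^2/2$ be the actual temperature. By \eqref{eq:gibbs},
\begin{equation}\label{eq:Htheorem}
D_{m+1}-D_m\leq\big[\KL(Y_{m+1}|\pi_\theta)-\KL(Y_m|\pi_\theta)\big]+\Big(\frac1{\hat\theta}-\frac1\theta\Big)\EE\big[g(Y_{m+1})-g(Y_m)\big].
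\end{equation}
Since $\KL(Y_m|\pi_\theta)\geq D_m$, \eqref{eq:stepa} bounds the first term by $-(1-e^{-\rho_*\tau_m})(D_m-d)+\mathcal Ed$.

The line search controls the second term, through (ii) and \eqref{eq:stepb}. If $\tau_m\neq h_0$, the energy increment is at most $(\mathcal E+\eps)d$ in absolute value. If $\tau_m=h_0$, we only have the upper bound $(\mathcal E+\eps)d$; but then $\theta=\theta_0\geq\hat\theta$, and the prefactor is non-negative. In both cases the second term is at most $(\mathcal E+\eps)d/\theta_*$.

By \eqref{eq:choice}, it follows that $D_{m+1}-2d\leq e^{-\rho_*\tau_m}(D_m-2d)$. Therefore
\begin{equation}\label{eq:Dbound}
D_n\leq Bd,\qquad\text{and}\qquad D_n\leq3d\ \text{ if }n=T .
\end{equation}
On the other hand, (i) gives $\delta d/4\leq\EE g(Y_n)\leq(L+2)d$. We consider two cases.

\smallskip\noindent
\emph{Case 1: $n=T$.} Gibbs' inequality with $V=g$ gives $H(Y_n)\leq\EE g(Y_n)+d\log L$. By \eqref{eq:facts} and \eqref{eq:theta0}, for every $\theta\leq\theta_0$,
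\[
\KL(Y_n|\pi_\theta)\geq\Big(\frac1\theta-1\Big)\frac{\delta d}4+\frac d2\log\frac\theta{L^3}>3d .
\]
This contradicts \eqref{eq:Dbound}.

\smallskip\noindent
\emph{Case 2: $n<T$.} Since $\EE\langle\nabla g(\bar X),\zeta\rangle=0$, freshness gives $|\EE\langle\nabla g(X_n),\xi(X_n)\rangle|\leq C\eps d$. Hence (iii) implies
\[
\EE|\nabla g(X_n)|^2\leq\frac{\alpha d}8+C\sigma\eps d\leq\frac{\alpha d}4,\qquad \EE|\nabla g(Y_n)|^2\leq\frac{\alpha d}2+2L^2\kappa d\leq\alpha d .
\]
Gibbs' inequality and (H3) now give $H(Y_n)\leq(L+3+\log v)d=-(B+1)d$. By \eqref{eq:facts} and \eqref{eq:theta0}, we also have $\EE g(Y_n)/\theta+\log Z_\theta>0$ for all $\theta\leq\theta_0$. Thus $D_n>(B+1)d$, which again contradicts \eqref{eq:Dbound}.
\end{proof}

\subsection{The global error bound}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Fix the data $(L,\delta,\theta_0,\alpha,\rho)$ of \S\ref{sec:land}. There exists $\sigma_0$ such that, for every $\sigma\geq\sigma_0$, there are $\gamma_0<1$, $\omega_0$ and $c>0$ with the following property.

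Let $h_0$ and $T$ be given by \eqref{eq:steps}, and let $\gamma\in[\gamma_0,1)$, $\lambda\in(0,1)$ and $p,q>0$. In any dimension $d$, let $F$ be the loss \eqref{eq:F}, with $\omega\geq\omega_0$ and an envelope satisfying {\rm(H1)--(H3)}. Then SBGD with $N$ agents, initialized as in {\rm(H4)}, satisfies
\begin{equation}\label{eq:main}
\PP\big(F^T_{\min}>\delta d\big)\leq\frac CN+Ce^{-cd}.
\end{equation}
The constant $C$ depends only on the data and on $\sigma,\gamma,p,q$.
\end{theorem}

\noindent
Since $F\geq0$, \eqref{eq:main} bounds the distance from $F^T_{\min}$ to the global minimum value. Every trial step below $2(1-\lambda)/(L+\sqrt2\sigma\omega)$ passes \eqref{eq:armijo}. For fixed $N$ and $\omega$, the total number of evaluations of $F$ and $\nabla F$ is thus bounded independently of $d$.

\begin{proof}
Take $\sigma_0,\eps,c_0$ from Proposition \ref{prop:key}, and then $\lambda_0,\gamma_0$ from Lemma \ref{lem:BT}. Let $\omega_0\geq6\sigma/\delta$ be large enough for these two results and for Lemma \ref{lem:light}.

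Let $\mathcal H$ be the finite set of trial steps $h_0\gamma^j$ which are at least $h_*$. Let $\mathcal B\subset Q_0$ be the union of the sets $A_{\boldsymbol\tau}$ over $\boldsymbol\tau\in\mathcal H^n$ and $0\leq n\leq T$. This set does not depend on the swarm, and
\[
\PP(\mathcal B)\leq(T+1)|\mathcal H|^Te^{-c_0d}.
\]

Consider an agent which stays active, with $\lambda'\leq\lambda_0$, during the first $T$ iterations. We claim that $F(\bx_i^T)>\delta d$ implies $\bx_i^0\in\mathcal B$. Let $n$ be the first time at which its step is below $h_*$, with $n=T$ if there is no such time before $T$. Let $\boldsymbol\tau$ list its first $n$ steps. Monotonicity of $F$ and \eqref{eq:ripple} give (i), and Lemma \ref{lem:BT} gives (ii) and (iii). Hence $\bx_i^0\in A_{\boldsymbol\tau}$, as claimed.

After enlarging $C$ in \eqref{eq:main}, we may assume that $N>4T$ and that $\big(C_pT(\log N)^{p/2}/N\big)^q\leq\lambda_0$. During the first $T$ iterations, at most $T$ agents serve as minimizers and at most $T$ are removed. By Lemma \ref{lem:light}, with probability at least $1-C/N$ all the others have $\lambda'\leq\lambda_0$ throughout, and there are more than $N/2$ of them. By Markov's inequality, with probability at least $1-2\PP(\mathcal B)$ fewer than $N/2$ agents start in $\mathcal B$. When both events occur, some active agent has $F(\bx_i^T)\leq\delta d$.
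\end{proof}

\section{Applications --- lattice problems}\label{sec:lattice}

Let the coordinates be indexed by any set $\Lambda\subset\mathbb Z^\nu$ of $d$ sites, and consider
\begin{equation}\label{eq:lattice}
g(\bx)=\frac12|\bx-\bz|^2+\sum_{k\in\Lambda}w_k(\bx)-\mathrm{const},\qquad\min g=0 .
\end{equation}
Each $w_k\in C^3$ depends only on the coordinates $x_j$ with $|j-k|_\infty\leq R$. It is bounded by $K\geq2$, and so are its partial derivatives up to order three. We assume no convexity, no weak coupling and no translation invariance.

\begin{theorem}\label{thm:lattice}
Given $\nu,R,K$ and $\delta$, there are data, independent of $d$ and of the $w_k$, for which the following holds. The envelope \eqref{eq:lattice} satisfies {\rm(H1)} and {\rm(H2)} for every $\bz$. In any unit cube of centers $\bz$, it satisfies {\rm(H3)} outside a subset of volume at most $e^{-d}$. For all such centers, Theorem \ref{thm:main} applies to every axis-parallel unit cube $Q_0$ contained in $\{|\bx-\bz|\leq K\sqrt d\}$.
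\end{theorem}

\noindent
The proof of (H2) rests on the classical observation that boundary terms do not affect the free energy per site, which was used for lattice dynamics by Holley \cite{Holley}.

\begin{proof}
Here constants depend only on $\nu,R,K$. We have $\big|g-\frac12|\bx-\bz|^2\big|\leq2Kd$, and each coordinate enters at most $(2R+1)^\nu$ of the $w_k$. This gives (H1) and the bound $g\leq Ld$ on $Q_0$, with $L=L(\nu,R,K)$. We then fix $\theta_0$ and $v$ as in \S\ref{sec:land}.

To prove (H2), tile $\mathbb Z^\nu$ by cubes of side $b$. Call $w_k$ \emph{cut} if the $R$-neighborhood of $k$ meets more than one cube. By averaging over translations, we can choose the tiling so that at most $Cd/b$ terms are cut. Let $J$ run over the blocks into which the tiling divides $\Lambda$.

Deleting the cut terms turns $\pi_\theta$ into a product measure $\pi'=\bigotimes_J\pi_J$, and $|\log(\pi'/\pi_\theta)|\leq Cd/(b\theta)$. Likewise, $|\log(\pi_J/\pi_\theta(\cdot|\bx_{J^c}))|\leq2Kn_J/\theta$, where $n_J$ counts the cut terms which involve $J$. We have $\sum_Jn_J\leq Cd/b$. Tensorization of entropy for $\pi'$ now gives
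\begin{align*}
\KL(\mu|\pi_\theta)&\leq\sum_J\EE_\mu\KL\big(\mu(\cdot|\bx_{J^c})\,\big|\,\pi_J\big)+\frac{Cd}{b\theta}\\
&\leq\sum_J\EE_\mu\KL\big(\mu(\cdot|\bx_{J^c})\,\big|\,\pi_\theta(\cdot|\bx_{J^c})\big)+\frac{C'd}{b\theta}.
\end{align*}
Choose $b=\lceil C'/\theta\rceil$, so that the last term is at most $d$.

A Gaussian of variance $\theta$ satisfies $\KL\leq\frac\theta2I$ \cite{Gross}. Perturbing its log-density by a function of oscillation $A$ multiplies the constant by at most $e^A$ \cite{HS}. Each conditional measure $\pi_\theta(\cdot|\bx_{J^c})$ is such a perturbation, with $A\leq2K(b+2R)^\nu/\theta$. The averaged conditional Fisher informations add up to $I(\mu|\pi_\theta)$. Hence (H2) holds with $\rho(\theta)=\exp(-C\theta^{-\nu-1})$.

To prove (H3), let $\bz$ range over a unit cube containing a point $\bz_0$. Then $e^{-g}\leq C^de^{-|\bx-\bz_0|^2/4}$. For fixed $\bx$, the gradient $\nabla g(\bx)$ is $-\bz$ plus a vector independent of $\bz$, so
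\[
\int e^{-|\nabla g(\bx)|^2/\alpha}\,d\bz\leq(\pi\alpha)^{d/2}.
\]
The average over $\bz$ of the integral in (H3) is therefore at most $(C\sqrt\alpha)^d$. Choose $\alpha$ with $eC\sqrt\alpha\leq v$ and apply Markov's inequality.
\end{proof}

For a separable envelope $g=\sum_kU(x_k)$ of this type, with $\min U=0$, no exceptional set is needed. By dominated convergence, (H3) holds for small $\alpha$ as soon as
\begin{equation}\label{eq:sep}
\text{the set }\{U'=0\}\text{ has length less than }v .
\end{equation}

\section{Applications --- SBGD compared with non-communicating GD(BT)}\label{sec:GDBT}

We finally show that switching off communication can raise the required number of agents from a constant to an exponential in $d$. The reason is that a fixed $\lambda$ limits the sum of the squared step lengths, which is what an agent needs in order to diffuse across a barrier. We begin by ruling out a systematic drift across a flat barrier top.

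\begin{lemma}\label{lem:odd}
Let $d=1$ and $g=U$, where $U\in C^2$ has bounded $U''$ and is constant on a compact interval $J$. Let $X_0$ be uniform on an interval, and let $\varphi$ be continuous and supported in $J$. For fixed $n,\sigma,h_0$, the orbit \eqref{eq:word} satisfies
\[
\lim_{\omega\to\infty}\ \sup_{\boldsymbol\tau\in[0,h_0]^n}\big|\EE\,\varphi(X_n)\sin\omega X_n\big|=0 .
\]
\end{lemma}

\begin{proof}
Take any sequence $\omega\to\infty$ with associated words. Passing to a subsequence, we may assume that each $t_m:=\sqrt2\sigma\omega\tau_m$ converges in $[0,\infty]$. The positions $X_m$ stay bounded. The phases $\Phi_m=\omega X_m\in\R$ evolve by
\[
\Phi_{m+1}=S(\Phi_m),\qquad S(y)=y-\omega\tau_mU'(y/\omega)-t_m\sin y .
\]
Let $\Omega_m(s)$ be the upper limit, as $\omega\to\infty$, of the largest total variation distance between the laws of $\Phi_m$ and $\Phi_m+r$ over $|r|\leq s$. Call $\Phi_m$ \emph{regular} if $\Omega_m(s)\to0$ as $s\to0$, and \emph{flat} if $\Omega_m\equiv0$. Clearly $\Phi_0$ is flat.

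We claim that if $\Phi_m$ is regular, then $\Phi_{m+1}$ is regular, and it is flat when $t_m\to\infty$. Let $V$ be uniform on $[0,1]$ and independent of $\Phi_m$. At an asymptotic cost $\Omega_m(s)$ in total variation, we may replace $\Phi_m$ by $\Phi_m+sV$. By conditioning on $\Phi_m$, it then suffices to treat $y+sV$, for fixed $s$ and an arbitrary sequence $y=y_\omega$. Along a further subsequence, $y$ converges modulo $2\pi$ to some $y_\infty$. Since $\tau_m/(1+t_m)\to0$, we have, uniformly for $u\in[0,s]$,
\[
\frac{S'(y+u)}{1+t_m}\longrightarrow\beta-(1-\beta)\cos(y_\infty+u),\qquad\beta:=\lim\frac1{1+t_m}.
\]
The limit has finitely many zeros. Changing variables away from these zeros, we see that the law of $(S(y+sV)-S(y))/(1+t_m)$ converges in total variation to an absolutely continuous law. A shift of $\Phi_{m+1}$ by $r$ shifts this variable by $r/(1+t_m)$. The claim follows from the continuity of translations in $L^1$.

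Now let $a(x,\phi)$ be continuous, odd and $2\pi$-periodic in $\phi$, and zero for $x\notin J$. We show by induction on $m$ that $\EE a(X_m,\Phi_m)\to0$ for all such $a$. If $\Phi_m$ is flat, replace it by $\Phi_m+2\pi V$. This changes $X_m$ by $O(1/\omega)$, and $a$ has mean zero in $\phi$, so the assertion follows.

Otherwise $t_{m-1}\to t<\infty$, so that $\tau_{m-1}\to0$ and $X_m-X_{m-1}\to0$ uniformly. Since $U'=0$ on $J$,
\[
a(X_m,\Phi_m)=a\big(X_{m-1},\Phi_{m-1}-t\sin\Phi_{m-1}\big)+o(1).
\]
The function $a(x,\phi-t\sin\phi)$ is of the same type as $a$, and the induction hypothesis applies. Taking $a=\varphi(x)\sin\phi$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:sep}
Let $\delta\in(0,\frac12)$, $\lambda\in(0,1)$ and $p,q>0$. There are a smooth double-well potential $U$ and parameters $\sigma,h_0,\gamma,T,\omega_0$ with the following properties. Let $F$ be the loss \eqref{eq:F} with $g=\sum_kU(x_k)$, and let $N$ agents start independently and uniformly in $[-2,-1]^d$.
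\begin{itemize}
\item[(a)] For $\omega\geq\omega_0$, SBGD reaches $F\leq\delta d$ within $T$ iterations with probability at least $1-C/N-Ce^{-cd}$.
\item[(b)] For every $T'$ there is $\omega_1\geq\omega_0$ such that, for $\omega\geq\omega_1$, {\rm GD(BT)} with the same $h_0,\gamma,\lambda$ reaches $F\leq d/2$ within $T'$ iterations with probability at most $C'Ne^{-c'd}$.
\end{itemize}
All constants are independent of $d$ and $N$. The constants $C',c'>0$ may depend on $T'$ and $\omega$.
\end{theorem}

\begin{proof}
Fix a smooth function $U_0$ with exactly three critical points: a local minimum at $-\frac32$, a maximum at $0$, and the global minimum $U_0(2)=0$. We choose it so that $U_0\geq2$ on $(-\infty,1]$, $U_0=3-x^4$ near $0$, and $U_0=x^2/2$ for large $|x|$.

Let $\chi:\R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one exactly on $[-\frac12,\frac12]$. For small $w>0$, define $U$ by
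\[
U'(x)=\big(1-\chi(x/w)\big)U_0'(x),\qquad\min U=0 .
\]
Then $\|U-U_0\|_{C^3}=O(w)$, $U\geq1$ on $(-\infty,1]$, and $U$ is constant on $J=[-\frac w2,\frac w2]$. The envelope has the form \eqref{eq:lattice} with $K$ independent of $w$. Hence $L,\theta_0,v$ can be fixed before $w$. We choose $w<v$, so that \eqref{eq:sep} holds.

Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ to the left of $J$ and to $1$ to the right of $J$. Choose $\sigma\geq\sigma_0$ so large that $h_0=2\theta_0/\sigma^2$ satisfies
\begin{equation}\label{eq:smallQV}
\frac{\|\psi''\|_\infty\,h_0\,(L+1)}{2\lambda}\leq\frac14 .
\end{equation}
Theorem \ref{thm:main} now provides $\gamma,T,\omega_0$ and proves (a).

For (b), consider one GD(BT) agent, with positions $\bx^n$ and steps $\tau_n$. Set $\Psi(\bx)=\sum_k\psi(x_k)$. Then $\Psi(\bx^0)=0$ and $F\geq g\geq d-\Psi$. Since $F$ decreases along the orbit, success requires $\Psi(\bx^{T'})\geq d/2$.

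The descent condition \eqref{eq:armijo}, with $\lambda'=\lambda$, gives
\[
\sum_n|\bx^{n+1}-\bx^n|^2\leq\frac{h_0}\lambda F(\bx^0)\leq\frac{h_0(L+1)d}\lambda .
\]
Since $\psi'U'\equiv0$, Taylor's formula and \eqref{eq:smallQV} yield
\[
\Psi(\bx^{T'})\leq\frac d4+\sum_{k=1}^d\Gamma_k,\qquad\Gamma_k:=-\sqrt2\,\sigma\sum_{n<T'}\tau_n\,\psi'(x_k^n)\sin\omega x_k^n .
\]
For the orbit of a \emph{fixed} word, the variables $\Gamma_k$ are independent, identically distributed and bounded independently of $d$. By Lemma \ref{lem:odd}, there is $\omega_1$ such that $\EE\Gamma_k\leq\frac18$ for all $\omega\geq\omega_1$ and all words. Hoeffding's inequality then gives $\PP(\sum_k\Gamma_k\geq d/4)\leq e^{-c'd}$.

The steps of GD(BT) have the form $h_0\gamma^j$ and are at least $\min\{h_0,2\gamma(1-\lambda)/(L+\sqrt2\sigma\omega)\}$. The number of possible words is thus bounded independently of $d$. A union bound over words and agents proves (b).
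\end{proof}

\end{document}
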